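# A Square-Law Barrier for Interval Verification of Variational Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assolini, Marzari, Mastroeni and Di Pierro certify the robustness of variational quantum circuits (VQCs) by propagating intervals of amplitudes. Their analysis is incomplete, and we study how much of the loss a better circuit can avoid. We work in their language, where encoding angles are the input features, and consider binary classifiers.

First, we prove a square law for every circuit. Suppose the analysis, without clipping, certifies a box of radius $\epsilon$ whose coordinates are bounded away from multiples of $\pi$. Then $\epsilon=O(\rho^2\log^3(2+1/\rho)/\mu)$, where $\rho$ is the true robustness radius and $\mu$ is the classification margin. The bound is independent of the numbers of qubits, gates and features, and is tight up to the logarithm. It survives clipping when the certificate is sufficiently confident.

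Second, for every finite dataset we determine exactly the supremum of the radii below $\pi/2$ that the unclipped analysis can certify with arbitrarily high confidence. For the two points $\pi/2\pm\Delta/2$, with $\Delta\le\pi/2$, it is $\arcsin\tan^2(\Delta/4)\approx\Delta^2/16$, whereas VQCs can be truly robust at any radius below $\Delta/2$. Interval-certified universal approximation, which holds for ReLU networks, therefore fails for these VQCs.

## 1 Introduction

A VQC-based classifier encodes its input in rotation angles, applies trained gates, and returns the most likely value of a measured qubit. Like a neural network (NN), it can be misled by small perturbations of the input. Assolini et al. [1] introduced an abstract interpretation that rules out such perturbations by enclosing each amplitude in a complex interval. They show that the analysis is sound but incomplete. They recover some precision through clipping, symbolic execution of the trained gates and iterative refinement, and they suggest circuit rewriting as a further remedy.

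For NNs, much of the imprecision of intervals can be removed by changing the network. Every continuous function on a compact domain is approximated by a ReLU network on which interval analysis is almost exact [2, 3]. It is natural to hope that training or rewriting could do the same for VQCs.

We show that it cannot. The loss is quadratic, and it has two sources. A certificate of radius $\epsilon$ limits the interference between computational paths. This forces a circuit with $L$ encoding gates to vary at rate about $\sqrt L$, although a general circuit can vary at rate $L$. At the same time, the analysis forgets normalization and pays about $\epsilon$ for each encoding gate. Changing a confident decision within distance $\rho$ thus takes $L\approx\rho^{-2}$ gates, and paying for them forces $\epsilon\lesssim\rho^2$.

**Contributions and structure.** Section 2 recalls the setting, and Section 3 quantifies the two **sources of imprecision**. Section 4 proves the **square law** for the unclipped semantics, on inputs bounded away from multiples of $\pi$. Section 5 determines the **exact optimal radius of a dataset** for that semantics in the high-confidence limit. It also shows that, at constant margin and away from multiples of $\pi$, a linear program gives the optimal radius up to logarithms. Section 6 treats the **techniques for recovering precision**. Symbolic execution and rewriting are covered in full, and clipping under a confidence assumption. For refinement, we bound the number of boxes from below.

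## 2 Background

### 2.1 Variational Quantum Circuits

We use the language of [1], with inputs $x\in\mathbb R^d$, and write $\iota$ for the imaginary unit. We split each amplitude into its real and imaginary parts, so that states are real unit vectors. A VQC is then a sequence of steps $G_1,\dots,G_T$ of two kinds, in any order.

- A *parametric step* is the real form of a constant unitary, hence an orthogonal matrix. It may be one gate, or a block of gates multiplied out in advance as in the symbolic execution of [1].
- An *encoding step* is $\mathtt{Rx}[x_i]$, $\mathtt{Ry}[x_i]$ or $\mathtt{Rz}[x_i]$ on one qubit. It has the form
$$G_t(x)=\cos(x_i/2)\,I+\sin(x_i/2)\,J_t,$$
where $J_t$ is a signed permutation matrix with $J_t^{\top}=-J_t$.

The steps preceding the first encoding step are analyzed exactly, so we absorb them into the initial unit vector $\psi_0$. Thus $G_1$ is an encoding step. We write $\psi_t(x)=G_t(x)\cdots G_1(x)\psi_0$.

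Let $L\ge1$ be the number of encoding steps, and let $\lambda_i$ be the fraction of them that read $x_i$. Define
$$\|v\|_\lambda^2=\sum_i\lambda_iv_i^2\ \le\ \|v\|_\infty^2 .$$

The output qubit partitions the coordinates into two sets $E_0,E_1$, with projections $\Pi_0,\Pi_1$. Class $y$ has probability $p_y(x)=\|\Pi_y\psi_T(x)\|^2$ and *margin* $p_y(x)-p_{1-y}(x)$.

Unmarked norms are Euclidean. Absolute values and inequalities of vectors and matrices are taken entrywise.

### 2.2 Abstract Semantics and Certificates

Let $B(x,\epsilon)$ be the $\ell_\infty$ ball of radius $\epsilon$ around $x$. On a box of inputs, the abstract semantics replaces each encoding step by the interval matrix $G_t^\sharp=C\cdot I+S\cdot J_t$. Here $C$ and $S$ are the ranges of $\cos(\xi/2)$ and $\sin(\xi/2)$ over the interval of the feature that is read. For parametric steps, $G_t^\sharp=G_t$.

The abstract states are $V_0=\{\psi_0\}$ and $V_t=G_t^\sharp V_{t-1}$, computed in interval arithmetic. This is the semantics of [1], with the usual rectangular product of complex intervals, written in real coordinates. There is no clipping until Section 6.

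Abstract measurement returns the bounds
$$\overline p_y=\sum_{j\in E_y}\max_{v\in V_T(j)}v^2,\qquad \underline p_y=\sum_{j\in E_y}\min_{v\in V_T(j)}v^2 .$$

**Definition 2.1.** For $0<\gamma\le1$, a box is *$\gamma$-certified* with label $y$ if $\overline p_{1-y}<\gamma\,\underline p_y$. It is *certified* if this holds with $\gamma=1$, which is the test used in [1].

**Definition 2.2.** For $0<\epsilon,\kappa\le1$, the box $B(x,\epsilon)$ is *$\kappa$-regular* if $|\sin\xi_i|\ge\kappa$ for every $\xi$ in it and every $i$. For such a box we set
$$\delta=\kappa\epsilon/5,\qquad \ell=\ln(1/\delta)\ge\ln5 .$$

## 3 On the Precision of the Abstract Semantics

Let $w_t$ be the vector of widths of $V_t$. Let $\overline G_t$ be the matrix whose entries are the largest moduli of the entries of $G_t^\sharp$.

**Lemma 3.1.**

1. If $M_s\in G_s^\sharp$ for all $s\le t$, then $M_t\cdots M_1\psi_0\in V_t$.
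2. $w_1=\operatorname{width}(G_1^\sharp)\,|\psi_0|$, and $w_t\ge\overline G_tw_{t-1}$.
3. $\overline p_y\ge\|\Pi_yw_T\|^2/4$.

*Proof.* Item 1 is the soundness of interval arithmetic. For item 2, widths add under interval sums, and a product $A\cdot V$ contains $aV$ for every $a\in A$. For item 3, an interval of width $w$ contains a point of modulus at least $w/2$. ∎

The next lemma isolates the two sources of imprecision. Widths accumulate along all paths without cancellation, and the abstract state contains vectors that are not normalized.

**Lemma 3.2.** Let $B(x,\epsilon)$ be $\kappa$-regular.

1. For every encoding step and every $a\in[1-\delta,1+\delta]$, we have $aG_t(x)\in G_t^\sharp$.
2. Suppose the box is certified with label $y$. Let $\mu$ be the margin at $x$, and let $W=|G_T(x)|\cdots|G_1(x)|\,|\psi_0|$. Then
$$\|\Pi_{1-y}W\|\le e^{\ell-\delta L},\qquad \mu\ge\min(\delta L,\,0.9).$$

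*Proof.* On each feature interval, the derivatives of $\ln|\cos(\xi/2)|$ and $\ln|\sin(\xi/2)|$ have constant sign. Their moduli are $|\sin\xi|/(2\pm2\cos\xi)\ge\kappa/4$. So $C$ and $S$ contain their values at $x_i$ multiplied by any factor in $[e^{-\kappa\epsilon/4},e^{\kappa\epsilon/4}]$. This interval contains $[1-\delta,1+\delta]$, which proves item 1.

Item 1 and Lemma 3.1 give $w_T\ge2\delta W$ and $(1\pm\delta)^L\psi_T(x)\in V_T$. Therefore
$$\max\big\{\delta^2\|\Pi_{1-y}W\|^2,\ (1+\delta)^{2L}p_{1-y}(x)\big\}\le\overline p_{1-y}<\underline p_y\le(1-\delta)^{2L}p_y(x).$$
The bound on $W$ follows. We also obtain $1-\mu\le e^{-4\delta L}(1+\mu)$, that is, $\mu\ge\tanh(2\delta L)$. Finally, $\tanh(2u)\ge\min(u,0.9)$ for $u\ge0$, by concavity and $\tanh1.8>0.9$. ∎

## 4 The Square Law

The vector $W$ is defined at the single input $x$. At a real distance $s$ from $x$, it can grow like $e^{\Theta(Ls)}$, which is too fast for our purpose. In imaginary directions it grows only like $e^{O(Ls^2)}$. We combine this slower growth with unitarity on the real axis.

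### 4.1 Executing the Circuit on Complex Inputs

Fix a $\kappa$-regular box $B(x,\epsilon)$ and an arbitrary $x'\in\mathbb R^d$ with $\sigma=\|x'-x\|_\lambda/\kappa>0$. For $z\in\mathbb C$, let
$$G_t[z]=G_t\big(x+z(x'-x)/\sigma\big).$$
The values $z=0$ and $z=\sigma$ correspond to $x$ and $x'$. For real $z$, the matrix $G_t[z]$ is orthogonal.

**Lemma 4.1.** For real $u$, there are numbers $b_t\ge1$ such that
$$|G_t[\iota u]|\le b_t\,|G_t(x)|,\qquad \prod_tb_t\le e^{L\min(u^2,|u|)} .$$

*Proof.* Take $b_t=1$ for parametric steps. For a step reading $x_i$, let $a_t=|x_i'-x_i|/(\kappa\sigma)$. Summing over the encoding steps gives $\sum a_t^2=L$, and hence $\sum a_t\le L$.

Up to sign, the nonzero entries of $G_t[\iota u]$ are $\cos(\theta+\iota\eta)$ and $\sin(\theta+\iota\eta)$, with $\theta=x_i/2$ and $|\eta|=\kappa a_t|u|/2$. Regularity gives $|\cos\theta|,|\sin\theta|\ge\kappa/2$. Since $k\sinh s\le\sinh(ks)$ for $k\ge1$ and $s\ge0$,
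$$|\cos(\theta+\iota\eta)|^2=\cos^2\theta+\sinh^2\eta\le\cos^2\theta\,\Big(1+\frac4{\kappa^2}\sinh^2\eta\Big)\le\cos^2\theta\,\cosh^2(a_tu).$$
The same holds for the sine. Take $b_t=\cosh(a_tu)$ and use $\ln\cosh s\le\min(s^2,|s|)$. ∎

### 4.2 Two Growth Estimates

We use the standard fact that $\ln\|f\|$ is subharmonic when $f$ is holomorphic and vector-valued. The first estimate is a Phragmén–Lindelöf argument, and the second applies the two-constants theorem [4].

**Lemma 4.2.** Let $f$ be entire and vector-valued, with $\ln\|f(z)\|\le O(1+|z|)$. Let $A\in\mathbb R$, and suppose that for all real $u$,
$$\|f(u)\|\le1,\qquad \ln\|f(\iota u)\|\le A+L\min(u^2,|u|).$$
For $\tau>0$, let $\Phi=3L\tau^2\big(1+\ln(1+1/\tau)\big)$. Then:

1. $\ln\|f(z)\|\le\max(A,0)+\Phi$ for $|z|\le\tau$.
2. If $A\le0$, then $\ln\|f(z)\|\le A/4+\Phi$ for $|z|\le\tau/3$.

*Proof.* In the first quadrant, put $\omega=e^{-\iota\pi/4}z$ and $r=|z|$. Define the harmonic function
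$$H(z)=\operatorname{Re}\big(\omega^2\operatorname{Log}(1+1/\omega)\big).$$
It satisfies $|H|\le r^2(1+\ln(1+1/r))$, and $H=O(r)$ at infinity. On both boundary rays,
$$H=r^2\arctan\frac1{1+\sqrt2\,r}\ \ge\ \frac\pi8\min(r^2,r),$$
by concavity of $\arctan$ and the identity $\tan(\pi/8)=1/(1+\sqrt2)$.

Consider the subharmonic function
$$\ln\|f(z)\|-\frac{2A}\pi\arg z-\frac{8L}\pi H(z).$$
It is at most $0$ on both rays, bounded above near $0$, and at most $O(r)$ at infinity. Subtract $\eta\operatorname{Re}(\omega^{3/2}+\omega^{-3/2})$ with $\eta>0$. This term is harmonic and at least $\eta\cos(3\pi/8)(r^{3/2}+r^{-3/2})$, so the difference tends to $-\infty$ at $0$ and at infinity. By the maximum principle the difference is at most $0$. Letting $\eta\to0$, the displayed function is at most $0$ throughout the quadrant.

The other quadrants are symmetric. On the circle $|z|=\tau$ we thus have
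$$\ln\|f(z)\|\le A\,h(z)+\Phi,$$
where $h(z)\in[0,1]$ is $2/\pi$ times the angle between $z$ and the real axis. Item 1 follows from the maximum principle. Item 2 follows from the Poisson inequality, because $h$ has mean $1/2$ and the Poisson kernel is at least $1/2$ when $|z|\le\tau/3$. ∎

**Lemma 4.3.** Let $g$ be entire and vector-valued, and let $M\ge1$. Suppose that $\ln\|g\|\le M$ on the disc $|z|\le\tau$, and that $\|g\|\le1$ on a diameter $\Gamma$ of this disc. Then:

1. $\ln\|g(z)\|\le3M\operatorname{dist}(z,\Gamma)/\tau$ for $|z|\le\tau/2$.
2. $\|g'(z)\|\le10M/\tau$ for $z\in\Gamma$ with $|z|\le\tau/3$.

*Proof.* We may assume that $\Gamma$ is real and that $z=s+\iota u$ with $u\ge0$. Consider the upper half-disc of centre $s$ and radius $\tau/2$. The harmonic measure of its arc at $z$ is $(4/\pi)\arctan(2u/\tau)\le3u/\tau$, which gives item 1.

For item 2, apply Cauchy's estimate on the circle of radius $\tau/(6M)$ around $z$. On this circle, item 1 gives $\|g\|\le e^{1/2}$. ∎

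### 4.3 The Main Theorem

**Theorem 4.4.** Consider any VQC and any $\kappa$-regular box $B(x,\epsilon)$ that is certified with label $y$. Let $\mu$ be the margin at $x$. Then $p_y(x')>1/2$ for every $x'\in\mathbb R^d$ such that
$$\|x'-x\|_\lambda<\frac{\kappa\sqrt{\mu\delta}}{600\,\ell^{3/2}} .\tag{1}$$

*Proof.* If $\|x'-x\|_\lambda=0$, the circuit reads no changed feature and there is nothing to prove. Otherwise, let
$$f(z)=\Pi_{1-y}G_T[z]\cdots G_1[z]\psi_0 .$$
Then $\|f(0)\|^2=(1-\mu)/2$ and $\|f(\sigma)\|^2=p_{1-y}(x')$. The entries of $f$ are finite sums of exponentials. By Lemmas 3.2 and 4.1, $f$ satisfies the hypotheses of Lemma 4.2 with $A=\ell-\delta L$.

Choose $\tau=\frac1{10}\sqrt{\delta/(\mu\ell)}$. Condition (1) then reads
$$\sigma<\frac{\mu\tau}{60\ell},\tag{2}$$
so in particular $\sigma<\tau/3$. Since $\ell\le1/\delta$, we have $1+\ln(1+1/\tau)\le1+\ln(11/\delta)\le3.2\,\ell$. Together with $\mu\ge\min(\delta L,0.9)$, this gives
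$$\Phi\le\frac{\delta L}{10\mu}\le\max\Big(\frac1{10},\frac{\delta L}9\Big).\tag{3}$$

*Case $\delta L\ge4\ell$.* Here $A\le-3\delta L/4$, and Lemma 4.2(2) gives
$$\ln\|f(\sigma)\|\le-\frac{3\delta L}{16}+\frac{\delta L}9\le-\frac{11\ell}{36}.$$
Hence $\|f(\sigma)\|\le0.62$, and $p_{1-y}(x')<1/2$.

*Case $\delta L<4\ell$.* Lemma 4.2(1) gives $\ln\|f\|\le3\ell/2$ on $|z|\le\tau$. By Lemma 4.3(2) and (2),
$$\|f(\sigma)-f(0)\|\le15\ell\sigma/\tau<\mu/4 .$$
Both vectors have norm at most $1$, so $p_{1-y}(x')<(1-\mu)/2+\mu/2=1/2$. ∎

A certificate of radius $\epsilon$ therefore implies true robustness at radius about $\sqrt{\mu\epsilon}$. Equivalently, the true radius limits what can be certified.

**Corollary 4.5 (Square law).** In the setting of Theorem 4.4, suppose that $p_y(x')\le1/2$ for some $x'$ with $\|x'-x\|_\lambda\le\rho$. This holds, in particular, when $\rho$ is the true $\ell_\infty$ robustness radius. Then, for an absolute constant $K_0$,
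$$\epsilon\le K_0\,\frac{\rho^2\ln^3(2+1/\rho)}{\kappa^3\mu}.$$

*Proof.* Condition (1) must fail, so $\delta\le600^2\rho^2\ell^3/(\kappa^2\mu)$. Either $\delta\le\rho^2$, or $\ell<2\ln(1/\rho)$. In both cases the claim follows from $\epsilon=5\delta/\kappa$. ∎

Two examples show that the margin and the regularity assumption are both needed.

**Example 4.6.** Take the single gate $\mathtt{Ry}[x]$ at $x=\pi/2-\rho$, with $\rho$ small. Every $\epsilon<\rho$ is certified, and the margin is $\mu=\sin\rho$. The certified radius is thus of order $\rho^2/\mu$.

**Example 4.7.** Apply $\mathtt{Ry}[x]$ to one qubit $L$ times, at $x=0$. Then $\mu=1$ and $\rho=\pi/(2L)$. By induction, each interval of $V_t$ lies within $(1+\epsilon)^t-1$ of the corresponding coordinate of $|0\rangle$. So $\epsilon=1/(4L)$ is certified, and the loss is only a constant factor. At multiples of $\pi$, the encoding gates are generalized permutations, a case also singled out in [1].

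## 5 The Optimal Certified Radius of a Dataset

We now choose the circuit to suit the analysis. Let $D\subset\mathbb R^d$ be a finite labelled dataset containing both labels. Two points are *opposite* if their labels differ.

Let $\epsilon^*(D)$ be the supremum of the radii $\epsilon\in(0,\pi/2)$ with the following property: for every $\gamma\in(0,1]$, some VQC $\gamma$-certifies all the boxes $B(x,\epsilon)$, $x\in D$, with their labels. We set $\sup\emptyset=0$.

### 5.1 An Exact Formula

For $x\in D$ and a feature $i$, let $[q^-,q^+]$ be the range of $\sin^2(\xi/2)$ on $[x_i-\epsilon,x_i+\epsilon]$. Define the positive numbers
$$\nu_{x,i}=1-q^++q^-,\qquad m_{x,i}(0)=\frac{1-q^-}{\nu_{x,i}},\qquad m_{x,i}(1)=\frac{q^+}{\nu_{x,i}} .$$
The numerators are the upper bounds on the two outcome probabilities of one encoded qubit. The denominator is the sum of the two lower bounds. With $\lambda$ ranging over probability vectors, set
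$$\chi_\epsilon=\min_\lambda\ \max_{x,x'\text{ opposite}}\ \min_{0\le\alpha\le1}\ \sum_i\lambda_i\ln\sum_{b\in\{0,1\}}m_{x,i}(b)^\alpha\,m_{x',i}(b)^{1-\alpha}.$$

**Theorem 5.1.** Let $0<\epsilon<\pi/2$.

1. If $\chi_\epsilon<0$, then for every $\gamma\in(0,1]$ some VQC $\gamma$-certifies $D$ at radius $\epsilon$. One layer of $\mathtt{Ry}$ encodings followed by one symbolically executed block suffices.
2. If $\chi_\epsilon>0$, there is $\gamma_0>0$ such that no VQC $\gamma_0$-certifies $D$ at radius $\epsilon$.

Consequently, $\epsilon^*(D)=\sup\{\epsilon\in(0,\pi/2):\chi_\epsilon<0\}$.

*Proof.* Suppose the encoding steps read the features $i_1,\dots,i_L$. For $\beta\in\{0,1\}^L$, write
$$m_x(\beta)=\prod_sm_{x,i_s}(\beta_s),\qquad N_x=\prod_s\nu_{x,i_s}.$$

*Item 1.* Let $\lambda$ attain $\chi_\epsilon$, and let $k$ be a large integer. For each $i$, apply $\mathtt{Ry}[x_i]$ to $\lceil k\lambda_i\rceil$ fresh qubits. The interval of the basis state $\beta$ is real, and is a product of sine and cosine ranges. Its largest square is $N_xm_x(\beta)$. The smallest squares sum to $N_x$ over all $\beta$.

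Let $Y(\beta)$ be the label of a point of $D$ that maximizes $m_x(\beta)$. Apply the permutation $|\beta,b\rangle\mapsto|\beta,b\oplus Y(\beta)\rangle$ as one block, where $b$ is a fresh output qubit. The gates of the language implement it up to a global phase [5]. A phase $\varphi$ maps a real interval $V$ to $\langle V\cos\varphi,V\sin\varphi\rangle$, which leaves the measurement bounds unchanged.

Let $x\in D$ have label $y$, and put $\eta=\sum_{\beta:\,Y(\beta)\ne y}m_x(\beta)$. Then $\overline p_{1-y}=N_x\eta$ and $\underline p_y\ge N_x(1-\eta)$. Using $\min(a,b)\le a^\alpha b^{1-\alpha}$,
$$\eta\le\sum_{x'\text{ opposite to }x}\ \sum_\beta\min\big(m_x(\beta),m_{x'}(\beta)\big)\le|D|\,e^{k\chi_\epsilon+O(1)} .$$
This tends to $0$ as $k\to\infty$.

*Item 2.* Let $\delta_0>0$ be the smallest ratio of width to largest modulus among the sine and cosine ranges of the boxes of $D$. Take any VQC that $\gamma$-certifies $D$, and fix $x\in D$ with label $y$.

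Lemma 3.1 gives $w_T\ge\delta_0\overline G_T\cdots\overline G_1|\psi_0|$. We square entrywise, denoted by $\circ2$, and drop the nonnegative cross terms:
$$w_T^{\circ2}\ge\delta_0^2\,\overline G_T^{\circ2}\cdots\overline G_1^{\circ2}\,\psi_0^{\circ2}.$$
For a parametric step, $\overline G_t^{\circ2}$ is doubly stochastic and independent of $x$. For an encoding step,
$$\overline G_t^{\circ2}=\nu_{x,i}\big(m_{x,i}(0)\,I+m_{x,i}(1)\,|J_t|\big).$$
Expanding the product gives
$$w_T^{\circ2}\ge\delta_0^2N_x\sum_\beta m_x(\beta)\,\pi_\beta ,$$
where the $\pi_\beta$ are probability vectors that do not depend on $x$.

Next, in each encoding step choose $c\in C$ and $s\in S$ of least modulus. The matrix $cI+sJ_t$ multiplies squared norms by $c^2+s^2=\nu_{x,i}$. By Lemma 3.1(1), $\underline p_y\le N_x$. The certificate and Lemma 3.1(3) now yield
$$\sum_\beta m_x(\beta)\,\pi_\beta(E_{1-y})<4\gamma/\delta_0^2 .$$
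Adding this inequality for two opposite points gives
$$\sum_\beta\min\big(m_x(\beta),m_{x'}(\beta)\big)<8\gamma/\delta_0^2 .\tag{4}$$

We bound the left side from below by Chernoff's method of exponential tilting [6]. Let $\Lambda(\alpha)=\ln\sum_\beta m_x(\beta)^\alpha m_{x'}(\beta)^{1-\alpha}$. By the definition of $\chi_\epsilon$, some opposite pair has $\min_\alpha\Lambda(\alpha)\ge L\chi_\epsilon$. Fix this pair and a minimizer $\alpha$.

Draw $\beta$ from the product distribution $m_x^\alpha m_{x'}^{1-\alpha}e^{-\Lambda(\alpha)}$, and let $Z=\ln(m_x(\beta)/m_{x'}(\beta))$. The left side of (4) equals
$$e^{\Lambda(\alpha)}\,\mathbb E\exp\min\big((1-\alpha)Z,\,-\alpha Z\big).$$
We have $\mathbb EZ=\Lambda'(\alpha)$, so optimality of $\alpha$ on $[0,1]$ gives $(1-\alpha)\mathbb EZ\ge0$ and $-\alpha\mathbb EZ\ge0$. The minimum in the exponent is therefore at least $-|Z-\mathbb EZ|$.

The variable $Z$ is a sum of $L$ independent terms, each bounded in modulus by some $K=K(D,\epsilon)$. Hence $\mathbb E|Z-\mathbb EZ|\le K\sqrt L$. By Jensen's inequality, the left side of (4) is at least
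$$e^{L\chi_\epsilon-K\sqrt L}\ge e^{-K^2/(4\chi_\epsilon)} .$$
So $\gamma_0=\delta_0^2e^{-K^2/(4\chi_\epsilon)}/8$ works for all circuits.

Finally, as $\epsilon$ grows in $(0,\pi/2)$, the numerators of the $m_{x,i}(b)$ do not decrease and their denominators strictly decrease. Thus $\chi_\epsilon$ is strictly increasing, which gives the formula for $\epsilon^*(D)$. ∎

The optimal circuits encode each feature on independent qubits and then compute a classical function of the resulting bits. In this regime, interference and the reuse of qubits cannot increase the certified radius.

### 5.2 An Example

Let $0<\Delta\le\pi/2$, and let $D=\{\pi/2\pm\Delta/2\}^d$, labelled by the parity of the number of plus signs.

For any $r<\Delta/2$, some VQC is truly robust on $D$ at radius $r$ with arbitrarily high confidence. It encodes each feature on many qubits, takes a majority for each feature, and outputs the parity. By [2], some ReLU network is interval-certified at the same radius.

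**Corollary 5.2.** For this dataset, put $c=\cos(\Delta/2)$. Then $s=\sin\epsilon^*(D)$ is the unique solution in $(0,1)$ of
$$(c+s)(1+cs)^{d-1}=(1-cs)^d .$$
For $d=1$, this gives $\epsilon^*(D)=\arcsin\tan^2(\Delta/4)$. For every $d$, we have $\epsilon^*(D)\sim\Delta^2/(16d)$ as $\Delta\to0$.

*Proof.* Let $\epsilon\le\pi/4$ and $s=\sin\epsilon$. All feature intervals lie in $[0,\pi]$, and $q^+-q^-=cs$.

A feature on which two points agree has inner sum $(1+cs)/(1-cs)$ in the definition of $\chi_\epsilon$. Where they differ, the two weights are exchanged, so $\alpha=1/2$ is optimal by symmetry and convexity. The inner sum is then
$$\frac{2\cos\frac{x_i-\epsilon}2\,\sin\frac{x_i+\epsilon}2}{1-cs}=\frac{c+s}{1-cs}.$$
Since $c+s<1+cs$, the worst opposite pair differs only in a feature of least weight. The uniform $\lambda$ is therefore optimal, and
$$\chi_\epsilon=\tfrac1d\ln(c+s)+\big(1-\tfrac1d\big)\ln(1+cs)-\ln(1-cs).$$
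This expression is increasing in $s$ and in $d$, and it is negative at $s=0$. For $d=1$ it vanishes at $s=(1-c)/(1+c)=\tan^2(\Delta/4)$, so the root always lies in the range considered. As $\Delta\to0$, we have $\chi_\epsilon=\frac1d\ln c+(2+o(1))s$ at the root, and $\ln c\sim-\Delta^2/8$. ∎

For $\Delta=0.4$, the true radius can approach $0.2$. The optimal certified radius is about $0.0101$ with one feature and $0.00064$ with sixteen. The case $d=1$ also shows that Corollary 4.5 is tight, up to the logarithm, for margins close to $1$.

### 5.3 Certificates with Constant Margin

Theorem 5.1 concerns the limit $\gamma\to0$. For the ordinary test $\gamma=1$, the relevant quantity is
$$R(D)=\max_\lambda\ \min_{x,x'\text{ opposite}}\ \sum_i\lambda_i(x_i-x_i')^2 ,$$
which is the value of a linear program.

**Corollary 5.3.** Let $D\subset[0,\pi]^d$ and $R=R(D)$.

1. For every $\gamma\in(0,1]$, some VQC $\gamma$-certifies $D$ at radius $R/40$.
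2. If a VQC certifies $D$ at radius $\epsilon$, with $\kappa$-regular boxes and margins at least $\mu$, then $\epsilon\le K_0R\ln^3(2+R^{-1/2})/(\kappa^3\mu)$.

*Proof.* For item 1, let $\epsilon=R/40<1/4$, take $\alpha=1/2$, and write $v=x_i-x_i'$. We have
$$\sqrt{1-q^-}\le\cos(x_i/2)+\epsilon/2,\qquad \sqrt{q^+}\le\sin(x_i/2)+\epsilon/2,\qquad \nu_{x,i}\ge1-\epsilon .$$
So the inner sum is at most $(\cos(v/2)+2\epsilon)/(1-\epsilon)$. Since $\cos(v/2)\le1-v^2/\pi^2$ for $|v|\le\pi$, its logarithm is at most $-v^2/\pi^2+4\epsilon$. Hence $\chi_\epsilon\le-R/\pi^2+4\epsilon<0$, and Theorem 5.1 applies.

For item 2, let $\lambda$ be the weights of the given circuit. Some opposite pair has $\|x-x'\|_\lambda\le\sqrt R$, and Corollary 4.5 applies. ∎

## 6 Limits to Recovering Precision

**Symbolic execution and rewriting.** Parametric steps are arbitrary unitaries, so all our bounds already allow their symbolic execution. Moreover, $\mu$ and the true $\ell_\infty$ radius depend only on the function computed by the circuit. Corollary 4.5 therefore applies equally to every equivalent circuit of the language, with any number of ancillas. This includes circuits obtained by the ZX-calculus preprocessing proposed in [1].

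**Iterative refinement.** The verifier of [1] repeatedly splits a widest input interval. Splitting can overcome the square law, but it needs many boxes on every circuit.

**Corollary 6.1.** Let $B(x,r)$ be $\kappa$-regular, and suppose class $y$ has margin at least $\mu>0$ throughout it. Let $\rho<\infty$ be the true $\ell_\infty$ robustness radius at $x$. Any partition of $B(x,r)$ into certified boxes, obtained by bisecting widest sides, has at least
$$\left(\frac{\kappa^3\mu\,r}{8K_0\,\rho^2\ln^3(2+1/\rho)}\right)^{d}$$
boxes.

*Proof.* The sides of each box differ by a factor of at most $2$. If its shortest side is $2\epsilon$, its volume is at most $(4\epsilon)^d$. The cube of radius $\epsilon$ around its centre is certified, because interval arithmetic is monotone under inclusion. The centre is within $\rho+r\le2\rho$ of an input with $p_y\le1/2$. Bound $\epsilon$ by Corollary 4.5 and compare volumes. ∎

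For fixed $\kappa$ and $\mu$, certifying a constant fraction of the true radius thus costs $\widetilde\Omega(1/\rho)^d$ abstract executions.

**Clipping.** Now let $V_t$ be $G_t^\sharp V_{t-1}$ intersected with $[-1,1]$ in every coordinate. Clipping can reduce widths, so Lemma 3.2(2) no longer applies. Clipping the final probabilities needs no separate treatment, since it never changes the outcome of the test.

**Theorem 6.2.** Let $B(x,\epsilon)$ be $\kappa$-regular, and set
$$\zeta=\max\Big(\delta,\ 1-\max_{t\ge1}\|\psi_t(x)\|_\infty\Big).$$
If the clipped semantics $\gamma$-certifies the box with label $y$ and $\gamma\le\zeta^2/3600$, then the conclusion of Theorem 4.4 holds.

A constant $\gamma$ therefore suffices when the amplitudes at $x$ stay bounded away from modulus $1$ after the first encoding step. The value $\gamma=\delta^2/3600$ suffices for every circuit.

*Proof.* Write $\Pi=\Pi_{1-y}$. Runs in which the encoding steps are scaled by factors in $[1-\delta,1]$ stay within $[-1,1]$, so clipping does not remove them. Hence $\underline p_y\le e^{-2\delta L}$, and
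$$\|\Pi w_T\|\le2\sqrt\gamma\,e^{-\delta L}\le\zeta e^{-\delta L}/30 .\tag{5}$$
Also $p_{1-y}(x)<1/3600$, so $\mu>0.99$. Take $\sigma$, $\tau$ and $\Phi$ as in the proof of Theorem 4.4. Then (2) and (3) hold, and $\Phi\le\delta L/9$.

*Decomposition.* Let $Q_t$ be the projection on the coordinates that clipping leaves unchanged at step $t$. If the interval of coordinate $j$ is changed, it contains $1$ or $-1$. It also contains $(1-\delta)\psi_t(x)(j)$, so its width is at least $\zeta$. Define
$$P_t[z]=Q_TG_T[z]\cdots Q_{t+1}G_{t+1}[z],\qquad \overline P_t=Q_T|G_T(x)|\cdots Q_{t+1}|G_{t+1}(x)|,$$
with $P_T=\overline P_T=I$. Applying Lemma 3.1(2) on the unchanged coordinates gives
$$w_T\ge2\delta\,\overline P_0|\psi_0|+\zeta\sum_{t\ge1}\overline P_t(I-Q_t)\mathbf 1 .\tag{6}$$

We split each path at its last clipped coordinate by setting
$$f(z)=\Pi P_0[z]\psi_0,\qquad g(z)=\Pi\sum_{t\ge1}P_t[z](I-Q_t)\psi_t(x').$$
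Unrolling the identity $\psi_t=Q_tG_t\psi_{t-1}+(I-Q_t)\psi_t$ at $x'$ gives $\Pi\psi_T(x')=f(\sigma)+g(\sigma)$.

*The function $f$.* It has norm at most $1$ on the real axis. By (5), (6) and Lemma 4.1, it satisfies the hypotheses of Lemma 4.2 with $A=\ell-\delta L$. The same unrolling at $x$ gives $\|f(0)\|\le1/60+1/30$. Both cases in the proof of Theorem 4.4 then yield $\|f(\sigma)\|\le0.62$.

*The function $g$.* By (5), (6) and Lemma 4.1,
$$\|g(\iota u)\|\le\tfrac1{30}\,e^{-\delta L+L\min(u^2,|u|)} .\tag{7}$$
For real $z$, let $\phi_0=\psi_0$ and $\phi_t=Q_tG_t[z]\phi_{t-1}+(I-Q_t)\psi_t(x')$, so that $f(z)+g(z)=\Pi\phi_T$. We have
$$\phi_t-\psi_t(x')=Q_t\big(G_t[z]\phi_{t-1}-G_t(x')\psi_{t-1}(x')\big).$$
The norm of this difference grows by at most $2$ at an encoding step, and does not grow at a parametric step. Hence $\|g\|\le2L+2\le4L$ on the real axis.

Apply Lemma 4.2(2) to $g/(4L)$ with $A=-\delta L$. On the disc $|z|\le\tau/3$, it gives
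$$\|g(z)\|\le4Le^{-\delta L/8}\le12/\delta .$$
Since $\tau^2\le\delta$, inequality (7) gives $\|30g\|\le1$ on the imaginary diameter of this disc. Now apply Lemma 4.3(1) to $30g$, with radius $\tau/3$ and $M=\ln(360/\delta)\le4.7\,\ell$. By (2),
$$\ln\|30g(\sigma)\|\le9M\sigma/\tau\le0.705,$$
so $\|g(\sigma)\|\le0.07$.

Altogether, $p_{1-y}(x')\le0.69^2<1/2$. ∎

## 7 Related Work

**Expressivity of certified NNs.** Baader, Mirman and Vechev [2] proved interval-certified universal approximation for ReLU networks. Wang et al. [3] extended it to other activations. Mirman, Baader and Vechev [7] showed that intervals cannot prove every valid specification even on three points, and proved limits for networks with one hidden layer. Our question follows this line of work. Corollary 5.2 exhibits an obstruction that has no ReLU counterpart: two disjoint boxes that no model of any size certifies with arbitrarily high confidence.

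**VQC robustness.** The closest work is [1], whose incompleteness result gives no bound on the loss in radius. Andrews, Kim and Mishra [8] train quantum classifiers against interval and affine bounds. They work mainly with amplitude embedding and measure the loss experimentally. Guan, Fang and Ying [9] verify robustness to perturbations of the input quantum state, and Berberich et al. [10] derive Lipschitz bounds from the encoding. Our bounds do not apply to these other certificates.

**Wrapping and interference.** The propagation of widths by entrywise absolute values is the classical wrapping effect; see [11]. The quantity $\|\Pi_{1-y}W\|^2$ of Lemma 3.2 is a real-coordinate version of the interference measure of Stahlke [12]. The rates $\sqrt L$ and $L$ are those of the standard quantum limit and the Heisenberg limit in metrology, where physical noise typically enforces the slower one [13]. Here the circuit is noiseless, and the slower rate follows from the existence of a certificate.

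## 8 Conclusion

For angle-encoded VQCs, the imprecision of amplitude intervals cannot be removed by choosing a better circuit. At constant margin and away from multiples of $\pi$, the unclipped analysis certifies at most the square of the true radius, up to constants and logarithms. In the high-confidence limit, the best radius for a dataset is given exactly by a Chernoff exponent.

**Future directions.** The constants in Theorem 4.4 are large, so its content is asymptotic, and we do not know whether its logarithm is necessary. For clipping, the case $\gamma=1$ remains open, as does the exact threshold. The circuits of Theorem 5.1 may use many qubits, and the best radius under a qubit budget is unknown. Finally, our proofs rely on the analysis treating coordinates independently. They leave room for relational domains, such as the ellipsoids suggested in [1].

## References

[1] N. Assolini, L. Marzari, I. Mastroeni, A. Di Pierro. Formal Verification of Variational Quantum Circuits. arXiv:2507.10635, 2025.

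[2] M. Baader, M. Mirman, M. Vechev. Universal Approximation with Certified Networks. ICLR 2020. arXiv:1909.13846.

[3] Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval Universal Approximation for Neural Networks. POPL 2022. arXiv:2007.06093.

[4] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[5] A. Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A* 52, 1995.

[6] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23, 1952.

[7] M. Mirman, M. Baader, M. Vechev. The Fundamental Limits of Interval Arithmetic for Neural Networks. arXiv:2112.05235, 2021.

[8] E. Andrews, N. Kim, P. Mishra. Quantum Interval Bound Propagation for Certified Training of Quantum Neural Networks. arXiv:2605.00747, 2026.

[9] J. Guan, W. Fang, M. Ying. Robustness Verification of Quantum Classifiers. CAV 2021. arXiv:2008.07230.

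[10] J. Berberich, D. Fink, D. Pranjić, C. Tutschku, C. Holm. Training robust and generalizable quantum models. *Phys. Rev. Research* 6, 2024.

[11] N. Revol. Affine Iterations and Wrapping Effect: Various Approaches. *Acta Cybernetica* 26, 2023.

[12] D. Stahlke. Quantum interference as a resource for quantum speedup. *Phys. Rev. A* 90, 2014. arXiv:1305.2186.

[13] R. Demkowicz-Dobrzański, J. Kołodyński, M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications* 3, 2012. arXiv:1201.3940.
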